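# Prediction Horizon in Optimal Learning Rate and Batch Size Scaling: Minimax Limits for Sign Updates in the Gaussian Quadratic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaling law between learning rate and batch size is useful if small-batch measurements predict the best learning rate at a larger batch size. For sign updates, the usual model of Adam, Li et al. found that this rate can rise and then fall. We determine how far ahead any method can predict it.

We use their model: one-step quadratic loss improvement with independent Gaussian gradient noise. A predictor knows the noise variances and the $d\times d$ Hessian $H\succeq0$, scaled to have mean eigenvalue one. It sees $n$ per-example gradients at each of $N$ checkpoints and must predict the optimal rate at batch size $tn$. The true gradients are arbitrary, apart from two nondegeneracy conditions.

For fixed $t$, comparable noise variances and any Hessian with delocalized eigenvectors, the worst-case number of checkpoints needed is $\max\{1,\operatorname{tr}(H^{2t})/d^2\}$, up to logarithmic factors. For SGD, order $t^2\operatorname{tr}(H^2)/d^2$ suffices. We also find the minimax error beyond this threshold, up to logarithmic factors, and a sharp prediction horizon for power-law spectra. When every coordinate is strongly noise-dominated, the cost is instead polynomial in $t$, and we identify its degree.

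## 1 Introduction

Adam [3] and its relatives are the default optimizers of deep learning, and theory often replaces their update by the sign of the mini-batch gradient [4, 5]. Their learning rate must be retuned whenever the batch size changes. Scaling laws aim to replace this search by a calculation from quantities that can be measured cheaply.

For SGD, McCandlish et al. [2] maximized the expected one-step decrease of a quadratic model of the loss and obtained
$$\epsilon_{opt}(B)=\frac{\epsilon_{max}}{1+\mathcal B_{noise}/B}.\tag{1}$$
Li et al. [1] applied the same criterion to sign updates. After linearizing for small batches, they obtained the surge law
$$\epsilon_{opt}(B)\approx\frac{2\epsilon_{max}}{\sqrt{\mathcal B_{noise}/B}+\sqrt{B/\mathcal B_{noise}}}.\tag{2}$$
They proposed using it to avoid grid searches and, eventually, to adapt the learning rate and batch size during training.

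That proposal raises a question about the available information. A run at batch size $n$ may process a great deal of data, but it sees only $n$ examples at each parameter value. Do these examples determine the optimal learning rate at a batch size $B=tn$?

In this paper we answer the question within the model of [1], for all prediction methods. Scale the Hessian so that $\operatorname{tr}H=d$. For SGD, it is enough to have a number of checkpoints of order
$$N_{SGD}=t^2\operatorname{tr}(H^2)/d^2.\tag{3}$$
For sign updates the corresponding number is
$$N_{sign}=\operatorname{tr}(H^{2t})/d^2.\tag{4}$$
For fixed $t$ and comparable noise variances, and up to logarithmic factors, (4) is sufficient for every $H\succeq0$. It is also necessary, in the worst case over nondegenerate gradients, whenever the eigenvectors of $H$ are delocalized.

The batch ratio is thus a factor for SGD and an exponent for sign updates. If a few delocalized eigenvectors carry most of the trace, predicting the effect of doubling the batch size takes $O(1)$ checkpoints for SGD and $d^{2+o(1)}$ for sign updates. The obstruction comes from the off-diagonal Hessian terms that also produce the surge.

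We then show that no Hessian allows worst-case extrapolation much beyond $t\approx\log(Nd)$. Finally we treat the small-batch regime of [1], where the cost grows like $t^2,t^6,t^{10},\dots$ depending on the signal strength.

## 2 Theorems

### 2.1 The Prediction Problem

There are $N$ checkpoints, with unknown true gradients $\mu_1,\dots,\mu_N\in\mathbb R^d$. No relation between them is assumed. At checkpoint $s$, per-example gradients are independent draws from $\mathcal N(\mu_s,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_i^2)$. The matrix $\Sigma$ and the Hessian $H\succeq0$ are known and shared by all checkpoints.

Rescaling $H$ only rescales the learning rate, so we take $\operatorname{tr}H=d$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $e_k$. We write $\bar\sigma$ for the mean of the $\sigma_i$, $\rho=\max\sigma_i/\min\sigma_i$, and $\langle\cdot\rangle$ for the average over checkpoints. The letters $c,C$ denote positive absolute constants. Throughout, $d\ge C\rho$ for a sufficiently large $C$.

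A step $-\epsilon V$ improves the quadratic model in expectation by $\epsilon\mu_s^T\mathbb E[V]-\frac12\epsilon^2\mathbb E[V^THV]$. The optimal learning rate maximizes the average of this quantity over checkpoints. For $V$ equal to the sign of a mean of $B$ gradients, define
$$z_{si}=\sqrt B\,\frac{\mu_{si}}{\sigma_i},\qquad \psi(z)=\operatorname{erf}(z/\sqrt2),\qquad q(z)=z\psi(z),\qquad w_i=\frac{\sigma_i}{d\bar\sigma}.$$
The entries of $V$ are independent with means $\mathcal E_{si}=\psi(z_{si})$. Hence
$$\epsilon_{opt}(B)=\frac{\bar\sigma}{\sqrt B}\,\frac FD,\qquad F=\Big\langle\sum_iw_iq(z_{si})\Big\rangle,\qquad D=1+\frac1d\Big\langle\sum_{i\ne j}H_{ij}\mathcal E_{si}\mathcal E_{sj}\Big\rangle.\tag{5}$$
For $N=1$ this is Theorem 2 of [1]. We will also use the form
$$D=\frac1d\Big\langle\sum_iH_{ii}(1-\mathcal E_{si}^2)+\mathcal E_s^TH\mathcal E_s\Big\rangle,\tag{6}$$
in which both terms are nonnegative.

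The predictor observes $n$ per-example gradients at each checkpoint, and $t=B/n\ge1$. The rescaled sample means are sufficient statistics. They are independent, with
$$Y_{si}\sim\mathcal N(z_{si},t).$$

We call the gradients **admissible** if $F\ge1/20$ and $D\ge1/2$. The first condition excludes gradients that are almost pure noise at the target batch size, which Section 2.3 treats. The second excludes a near cancellation of the trace. The assumption $\mathcal B_{noise}>0$ in [1] is the linearized form of the stronger condition $D>1$.

The **minimax factor** $\mathcal R$ is the infimum of all $R\ge1$ for which some possibly randomized predictor $\hat\epsilon$ satisfies
$$\Pr\big[R^{-1}\le\hat\epsilon/\epsilon_{opt}(B)\le R\big]\ge0.9$$
for all admissible gradients.

We begin with the baseline. For SGD the same criterion gives the rate $\langle|\mu_s|^2\rangle/\big(\langle\mu_s^TH\mu_s\rangle+\operatorname{tr}(H\Sigma)/B\big)$.

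**Lemma 1.** *Let $\gamma=\rho\,(N_{SGD}/N)^{1/4}$. If $\gamma\le c$, the minimax factor for the SGD rate, over the same admissible gradients, is at most $1+C\gamma$.*

Appendix A contains the proof.

### 2.2 The Prediction Horizon of Sign Updates

Define
$$x_k=\frac{\sqrt k}{d\sqrt N},\qquad K=\max_{1\le k\le d}\lambda_k\,x_k^{1/t}.\tag{7}$$
The trace $\operatorname{tr}(H^{2t})$ lies between $\max_kk\lambda_k^{2t}$ and $(1+\log d)\max_kk\lambda_k^{2t}$. Therefore
$$K^{2t}\le N_{sign}/N\le(1+\log d)K^{2t}.$$

**Theorem 2.** *For every $H\succeq0$, $N\ge1$ and $t\ge1$,*
$$\mathcal R\le Ct^{1/4}\big(1+\sqrt K\log d\big).$$
*If $\gamma=(\log d+\sqrt\rho)\sqrt K\le c$, then $\mathcal R\le1+C\gamma$.*

The predictor is constructed in Appendix B. Moving from batch size $n$ to $B$ removes Gaussian noise, so it is a deconvolution. The predictor deconvolves each coordinate up to a frequency cutoff, using a different cutoff for each dyadic band of the Hessian spectrum.

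We call $H$ **$\nu$-delocalized** if $\sum_{j\le k}e_j(i)^2\le\nu k/d$ for all $i$ and $k$. A Hadamard eigenbasis has $\nu=1$. A uniformly random one has $\nu=O(\log d)$ with high probability.

**Theorem 3.** *For every $\nu$-delocalized $H\succeq0$, $N\ge1$ and $t\ge1$,*
$$\mathcal R\ge c\sqrt{\frac{K}{\nu\,t\log^3d}}.$$

The proof is given in Appendix C. Together, the two theorems show that $\mathcal R$ equals $1+\sqrt K$ up to fixed powers of $\nu$, $t$ and $\log d$, for every spectrum.

The proof builds two distributions of gradients that the observations cannot reliably distinguish. Under the first, the off-diagonal sum in (5) has mean zero at every batch size. Under the second, the numerator has exactly the same law, but the off-diagonal sum is large at batch size $B$. The predictor therefore cannot tell whether the falling side of a deep surge lies ahead.

Some condition on the eigenvectors is needed, because a diagonal Hessian has $D=1$. The numerator, however, imposes a limit for every Hessian.

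**Theorem 4.** *For every $H\succeq0$,*
$$\mathcal R\ge c\,\big(t/\log(Ndt)\big)^{1/8}.$$
*If $H$ is diagonal, $\rho$ is bounded and $Nd\to\infty$, then $\mathcal R\to1$ when $t/\log(Nd)\to0$, and $\mathcal R\to\infty$ when $t/\log(Nd)\to\infty$.*

Appendix D contains the proof.

### 2.3 The Small-Batch Regime

Law (2) was derived under the condition $|z_{si}|\ll1$. To study this regime, fix $b>0$ and let $0<\zeta\le d^{-b}$. Let $\mathcal R_\zeta$ be the minimax factor over gradients with $|z_{si}|\le\zeta$ for all $s,i$ and $F\ge\zeta^2/20$. Here $D\ge1/2$ follows from (6), since $\psi(1)^2<1/2$. Define
$$K_\zeta=\max_k\ \max_{j\ge1\text{ odd}}\ \lambda_k\min\{\zeta^{2j},\,t^jx_k\},\qquad \eta=\zeta^2+\frac{t\sqrt\rho}{\zeta^2\sqrt{Nd}}.$$

**Theorem 5.** *The following hold with constants depending only on $b$.*

1. *If $\eta\le c$, then $\mathcal R_\zeta\le C(1+\sqrt{K_\zeta}\log d)$.*
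2. *If $\gamma=\eta+\sqrt{K_\zeta+1/d}\,\log d\le c$, then $\mathcal R_\zeta\le1+C\gamma$.*
3. *If $H$ is $\nu$-delocalized, then $\mathcal R_\zeta\ge c\sqrt{K_\zeta/(\nu\log d)}$.*

The proof is given in Appendix E. The index $j$ is an order in the Taylor expansion of $\psi$. A term of size $\zeta^j$ can be negligible in every coordinate and still dominate $D$, because a sharp direction adds the coordinates coherently.

### 2.4 Summary

Under the hypotheses above, the theorems give three conclusions.

1. Up to the stated factors, the optimal learning rate of sign updates becomes predictable when $N$ reaches $\operatorname{tr}(H^{2B/n})/d^2$.
2. With fewer checkpoints, the best worst-case error factor is about $(N_{sign}/N)^{n/(4B)}$, so a longer run helps very slowly.
3. When every coordinate is strongly noise-dominated, the cost is polynomial in $B/n$. Its degree is set by the highest Taylor order that the Hessian makes relevant.

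## 3 Examples

The results of this paper are theoretical. In place of experiments, we evaluate them on two families of Hessians.

### 3.1 Power-Law Spectra

**Corollary 6.** *Fix $\alpha>0$, $a\ge0$ and $t\ge1$, and let $d\to\infty$. Suppose that $\lambda_k\propto k^{-\alpha}$, $N=d^{a+o(1)}$, $\rho=d^{o(1)}$, and $H$ is $d^{o(1)}$-delocalized. Put $\alpha'=\min\{\alpha,1\}$ and*
$$t_*=\frac{1+a/2}{\alpha'}.$$
*If $t<t_*$, then $\mathcal R\to1$. If $t>t_*$, then $\mathcal R=d^{\frac{\alpha'}2(1-t_*/t)+o(1)}$.*

Appendix F contains the calculation. For instance, take $\alpha\ge1$ and as many checkpoints as parameters. Prediction is then asymptotically exact at $B=1.4n$, while at $B=1.6n$ every predictor can be wrong by a power of $d$.

### 3.2 Low-Rank Hessians in the Small-Batch Regime

Let $H$ be delocalized, with $r$ nonzero eigenvalues equal to $\kappa=d/r$. Then
$$K_\zeta=\max_{j\text{ odd}}\min\big\{\kappa\zeta^{2j},\ t^j/\sqrt{rN}\big\}.$$
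We ignore logarithmic factors here. If $\kappa\zeta^6\ll1$, only the linear term matters and the cost is quadratic in $t$, as for SGD. Once $\kappa\zeta^6\gg1$, at least about $t^6/r$ checkpoints are needed. Once $\kappa\zeta^{10}\gg1$, at least about $t^{10}/r$ are needed, and so on. All these transitions occur while $|z_{si}|\ll1$.

## 4 Discussion

A learning rate $y\epsilon_{opt}$ obtains the fraction $2y-y^2$ of the optimal improvement. Overestimating by more than a factor of two therefore increases the modeled loss, so the errors in Theorem 3 are consequential.

The scarce resource is the number of examples at one parameter value. At $t=1$ we have $K\le N^{-1/2}$ for every Hessian. Accumulating a full target batch at polylogarithmically many frozen checkpoints thus suffices when $\rho$ is bounded. A run at half that batch size may need $d^{2+o(1)}$ checkpoints for the same guarantee.

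The results have several limits. They concern the one-step criterion of [1, 2], and we prove nothing about the rate that minimizes the final loss of a long run. We do not analyze momentum or correlated noise. The lower bounds are worst-case, so assumptions on the distribution of the gradient entries, or on their persistence between checkpoints, can permit longer extrapolation. Knowledge of $H$ and $\Sigma$ strengthens the lower bounds, but it is a real requirement of our predictor.

## 5 Related Work

The closest works are [2], which introduced the criterion and a way to measure the SGD noise scale during training, and [1], which derived (5) at a single checkpoint. Neither gives limits on prediction. Square-root scaling for adaptive methods was derived in [7], and risk curves and batch-size laws for sign updates in regression appear in [8, 9]. Dang et al. [10] report tuned learning-rate exponents that vary with the noise conditions. Naganuma et al. [6] adapt the batch size using noise scales designed for sign and spectral updates. Our question is how much any online measurement of gradients can reveal.

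The idea of a prediction horizon comes from the unseen species problem, where a sample can be extrapolated by a logarithmic factor [11, 12, 13]. Our scalar estimators use classical Fourier deconvolution [14], and polynomial rates for very smooth linear functionals are known in that setting [15]. Theorem 4 is a form of the difficulty of estimating an $\ell_1$ norm [16, 17]. Those papers also supply the polynomial estimation and moment-matching methods used for Theorem 5. The mixture calculation follows Ingster's method [18]. Kong and Valiant [19] showed that the attainable performance of a linear model can be estimated from far fewer samples than are needed to fit it.

The functional $D$ differs from the separable functionals in [11–17] because the Hessian couples the coordinates. The spectral threshold (4), with matching bounds for every delocalized spectrum, is to our knowledge new.

## 6 Conclusion

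In the Gaussian quadratic model, we determined how far the optimal learning rate of sign updates can be predicted from smaller batches. For delocalized Hessians and a fixed batch ratio, the worst-case cost is governed by $\operatorname{tr}(H^{2B/n})$, up to logarithmic factors. For power-law spectra this gives a sharp horizon, beyond which no fitted scaling law is uniformly reliable.

## A Proof of Lemma 1

Normalize $\min\sigma_i=1$ and put $M=\Sigma^{1/2}H\Sigma^{1/2}$. The SGD rate equals
$$\frac{\langle z_s^T\Sigma z_s\rangle}{\langle z_s^TMz_s\rangle+\operatorname{tr}M}.$$
The denominator is at least $d$. Since $q(z)\le z^2$, the numerator is at least $d\bar\sigma F\ge d/20$.

For $A\in\{\Sigma,M\}$, the statistic $Y_s^TAY_s-t\operatorname{tr}A$ is unbiased for $z_s^TAz_s$, with variance $2t^2\|A\|_F^2+4t|Az_s|^2$. Put $W=t\|A\|_F/\sqrt N$. The average of the statistic over checkpoints then has variance at most $2W^2+4W\langle z_s^TAz_s\rangle$.

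Since $\|H\|_F\ge\sqrt d$, both choices of $A$ satisfy $\|A\|_F\le\rho^2\|H\|_F$, so $W\le\gamma^2d$. By Chebyshev's inequality, the numerator and the denominator are each estimated with relative error at most $C\gamma$, with probability at least $0.95$. ∎

## B Proof of Theorem 2

### B.1 From scalar estimators to the denominator

For each power of two $k\le d$, let $H_k=\sum_{k\le j<2k,\ j\le d}\lambda_je_je_j^T$. Given functions $h_k$, define
$$\hat D=1+\frac1d\sum_k\Big\langle\sum_{i\ne j}(H_k)_{ij}\,h_k(Y_{si})h_k(Y_{sj})\Big\rangle.$$

**Lemma 7.** *Let $D\ge1/2$. Suppose that for all $s,i,k$,*
$$|\mathbb Eh_k(Y_{si})-\mathcal E_{si}|\le\delta_k\le2,\qquad \operatorname{Var}h_k(Y_{si})\le V_k,$$
*where $V_k=0$ or $V_k\ge1$. Suppose also that $\lambda_k\delta_k^2\le W$ and $\lambda_kx_kV_k\le W$. Then, with probability at least $0.95$,*
$$|\hat D-D|\le C\big(\sqrt{WD}+W\big)\log d.\tag{8}$$
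*On this event, a known function of $\hat D$ is within a factor $C(1+\sqrt W\log d)$ of $D$.*

*Proof.* Fix $k$. Let $A$ be $H_k$ with its diagonal set to zero, and let $m_s$ be the mean of the vector $h_k(Y_s)$. Its entries have absolute value at most $3$. We have $\|H_k\|=\lambda_k$ and $\|H_k\|_F^2\le k\lambda_k^2$. By (6), $\langle\mathcal E_s^TH_k\mathcal E_s\rangle\le dD$. Also $(m_s-\mathcal E_s)^TH_k(m_s-\mathcal E_s)\le dW$.

Cauchy–Schwarz bounds the bias of band $k$:
$$\frac1d\big|\langle m_s^TAm_s-\mathcal E_s^TA\mathcal E_s\rangle\big|\le2\sqrt{WD}+W+4\delta_k\frac{\operatorname{tr}H_k}d.$$
The last term comes from the removed diagonal. It is at most $4\sqrt W$, because $\operatorname{tr}H_k/d\le\min\{1,\lambda_k\}\le\sqrt{\lambda_k}$.

For the variance, write $h_k(Y_s)=m_s+\xi$, where $\xi$ has independent centered entries. The terms $2m_s^TA\xi$ and $\xi^TA\xi$ are uncorrelated. One checkpoint's quadratic form therefore has variance at most
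$$4V_k|Am_s|^2+2V_k^2\|H_k\|_F^2.$$
Now use $|Am_s|^2\le2\lambda_km_s^TH_km_s+18\|H_k\|_F^2$ and $\langle m_s^TH_km_s\rangle\le2d(D+W)$. The variance of band $k$'s contribution to $\hat D$ is at most
$$74(\lambda_kx_kV_k)^2+16\frac{\lambda_kV_k}{Nd}(D+W)\le90W^2+16WD,$$
since $1/(Nd)\le x_k$. Add the root mean square errors of the $O(\log d)$ bands and use $D\ge1/2$. Markov's inequality then gives (8).

For the last claim, (8) implies $|\hat D-D|\le D/2+W'$, where $W'=1+CW\log^2d$. If $\hat D\ge2W'$, then $\hat D/3\le D\le3\hat D$, and we output $\hat D$. Otherwise $1/2\le D\le6W'$, and we output $\sqrt{W'}$. ∎

### B.2 Deconvolving the mean sign

The sine integral takes values in $[0,2]$ on the positive half-line. By the second mean value theorem, every bounded nonnegative monotone $f$ on an interval $I\subset[0,\infty)$ satisfies
$$\Big|\int_If(\omega)\frac{\sin\omega y}{\omega}\,d\omega\Big|\le2\sup_If.\tag{9}$$
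Differentiating in $z$ and comparing at $z=0$ verifies
$$\psi(z)=\frac2\pi\int_0^\infty e^{-\omega^2/2}\frac{\sin\omega z}\omega\,d\omega,\qquad q(z)=\frac2\pi\int_0^\infty e^{-\omega^2/2}(1+\omega^{-2})(1-\cos\omega z)\,d\omega.\tag{10}$$

Take
$$h_k(y)=\frac2\pi\int_0^{\Omega_k}e^{(t-1)\omega^2/2}\frac{\sin\omega y}\omega\,d\omega,\qquad \Omega_k^2=\frac{\log(1/x_k)}t.$$
For $Y\sim\mathcal N(z,t)$ we have $\mathbb E\sin\omega Y=e^{-t\omega^2/2}\sin\omega z$. So $\mathbb Eh_k(Y)$ is the first integral in (10), truncated at $\Omega_k$.

By (9), the bias is at most $\delta_k=2x_k^{1/(2t)}$, and $h_k^2\le V_k=4x_k^{1/t-1}$ everywhere. Lemma 7 therefore applies with $W=4K$.

### B.3 The numerator

*A coarse estimate.* Since $\psi(1)>1/2$, we have $q(z)\le|z|\le1+2q(z)$. By Markov's inequality, $\langle\sum_iw_i|Y_{si}-z_{si}|\rangle\le20\sqrt t$ with probability at least $0.95$. On that event,
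$$F\le\tilde F:=\Big\langle\sum_iw_i|Y_{si}|\Big\rangle+20\sqrt t\le1+2F+40\sqrt t\le C\sqrt t\,F.$$
Thus $t^{-1/4}\tilde F$ is within a factor $Ct^{1/4}$ of $F$. With the last claim of Lemma 7, this proves the first bound of the theorem.

*A fine estimate.* Suppose that $\Omega^2=\log(Nd)/(2t)\ge1$. Let $\hat F=\langle\sum_iw_ig(Y_{si})\rangle$, where
$$g(y)=\frac2\pi\int_0^\Omega e^{-\omega^2/2}(1+\omega^{-2})\big(1-e^{t\omega^2/2}\cos\omega y\big)\,d\omega.$$
By (10), the bias is at most $3e^{-\Omega^2/2}$. By (9), $|g'|\le3\Omega^2e^{(t-1)\Omega^2/2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}g(Y)\le t\sup|g'|^2$.

Since $\sum_iw_i^2\le\rho/d$ and $Nd=e^{2t\Omega^2}$, it follows that
$$\mathbb E(\hat F-F)^2\le9e^{-\Omega^2}+9\rho\,t\Omega^4e^{-t\Omega^2}e^{-\Omega^2}\le14\rho\,(Nd)^{-1/(2t)}.\tag{11}$$
The last step uses $t\Omega^4\le(t\Omega^2)^2$ and $u^2e^{-u}<5/9$ for $u\ge0$.

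By (7), $\lambda_k\le K(Nd)^{1/(2t)}\sqrt{d/k}$. Summing over $k$ gives $(Nd)^{-1/(2t)}\le2K$. Hence $\gamma\le c$ implies $\Omega\ge1$. By (8) and (11), with probability at least $0.9$ both $\hat F/F$ and $\hat D/D$ are within $C\gamma$ of $1$. The predictor $\bar\sigma\hat F/(\sqrt B\hat D)$ proves the second bound. ∎

## C Proof of Theorem 3

### C.1 Two priors

We use the following testing argument. Consider two priors on the gradients, and suppose that each gives probability at least $0.9$ to a subset of the class under study. Suppose that $F/D\ge a$ on one subset and $F/D\le a/Q$ on the other. If the two laws of the observations are within total variation distance $1/2$, then the minimax factor is at least $\sqrt Q$.

Indeed, a predictor with a smaller factor yields a test whose two error probabilities are each at most $0.2$. Such a test forces total variation distance at least $0.6$.

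### C.2 From scalar priors to the denominator

Let $\pi$ be a symmetric law on $\mathbb R$, and let $\varphi$ be odd with $|\varphi|\le1$ on the support of $\pi$. For $z\sim\pi$ and $Y\sim\mathcal N(z,t)$, put
$$\bar q=\mathbb Eq(z),\qquad \delta=\mathbb E[\psi(z)\varphi(z)],\qquad \chi=\mathbb E\big[\mathbb E[\varphi(z)\mid Y]^2\big].$$
We require $\mathbb Eq(z)^2\le C\bar q^2$ and one of the following conditions.

- For the admissible class: $\pi(z\ne0)\le0.02$ and $\bar q\ge1/10$.
- For the class of Section 2.3: $|z|\le\zeta$ almost surely and $\bar q\ge\zeta^2/10$.

**Lemma 8.** *If $H$ is $\nu$-delocalized and $\chi\le x_k$, then the squared minimax factor of the corresponding class is at least $c\lambda_k\delta^2/(\nu\log d)$.*

*Proof.* Put $M^2=2\nu\log(4d)\ge4$ and $\Lambda=\lambda_k\delta^2/M^2$. We may assume $\Lambda\ge400$, since the minimax factor is at least one.

*The priors.* Let $u=\sqrt{d/k}\sum_{j\le k}\varepsilon_je_j$, with independent uniform signs $\varepsilon_j$. By delocalization and Hoeffding's inequality, $\|u\|_\infty\le M$ with probability at least $1/2$. Condition on this symmetric event and put $v=u/M$.

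Under the first prior, all $z_{si}$ are independent with law $\pi$. Under the second, draw independent copies $v_s$ of $v$, and then draw the $z_{si}$ independently from $(1+v_{si}\varphi)\pi$.

*The observations are close.* Let $r(y)=\mathbb E[\varphi(z)\mid Y=y]$. Given $v$, the likelihood ratio of one checkpoint is $\prod_i(1+v_ir(Y_i))$. Under the first prior, $\mathbb Er=0$ and $\mathbb Er^2=\chi$. With $v'$ an independent copy of $v$, the mixed likelihood ratio has second moment
$$\mathbb E\prod_i(1+\chi v_iv_i')\le\mathbb Ee^{\chi v^Tv'}=\mathbb E\cosh(\chi v^Tv').$$
Since $\cosh-1\ge0$, removing the two conditionings costs at most a factor $4$ in $\mathbb E[\cosh-1]$. Hence the second moment is at most
$$1+4\Big[\cosh^k\Big(\frac{\chi d}{kM^2}\Big)-1\Big]\le1+4\big(e^{1/(2NM^4)}-1\big)\le1+\frac1{4N}.$$
The checkpoints are independent, so the chi-square divergence of all the observations is at most $e^{1/4}-1$. The total variation distance is therefore below $1/2$.

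*Membership in the class.* Because $\varphi$ is odd, the array $(|z_{si}|)$ has the same i.i.d. law under both priors. Chebyshev's inequality and $d\ge C\rho$ give $F\in[\bar q/2,3\bar q/2]$ with probability at least $0.99$.

If $\pi(z\ne0)\le0.02$, then (6) gives
$$D\ge1-\frac1d\Big\langle\sum_iH_{ii}\mathbf 1\{z_{si}\ne0\}\Big\rangle.$$
By Markov's inequality, this is at least $1/2$ with probability at least $0.96$. If $|z|\le\zeta$, then $D\ge1/2$ always.

*The learning rates differ.* Under the first prior $\mathbb ED=1$, so $D\le100$ with probability at least $0.99$.

Under the second prior, write $\mathcal E_s=\delta v_s+\xi_s$. Given $v_s$, the entries of $\xi_s$ are independent and centered, with variance at most one. So $\langle\xi_s^TH\xi_s\rangle/d\le100$ with probability at least $0.99$. Also $\delta^2v_s^THv_s/d\ge\Lambda$. By (6) and the triangle inequality,
$$\sqrt D\ge\sqrt\Lambda-10\ge\sqrt\Lambda/2.$$

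Thus $F/D\ge\bar q/200$ under the first prior and $F/D\le6\bar q/\Lambda$ under the second. Each statement holds, together with class membership, with probability at least $0.94$. Section C.1 applies with $Q=\Lambda/1200$. ∎

### C.3 The scalar prior

We may assume $K\ge1$. Let $k$ attain the maximum in (7). Since $\lambda_k\le d$, we have $x_k^{1/t}\ge1/d$. Put
$$\omega^2=1+\frac{\log(1/x_k)}t\le1+\log d,\qquad \tau=100\,\omega\sqrt t.$$
Let $z=0$ with probability $0.99$, and let $z\sim\mathcal N(0,\tau^2)$ otherwise. Take $\varphi(z)=\sin\omega z$. The bounds $(|z|-1)/2\le q(z)\le|z|$ give $\bar q\ge0.003\tau\ge1/10$ and $\mathbb Eq^2\le C\bar q^2$.

On the Gaussian component, $z$ given $Y$ is Gaussian with variance $\tau^2t/(\tau^2+t)\ge t-t/\omega^2$. Revealing the component can only increase $\chi$. Therefore
$$\chi\le e^{-t(\omega^2-1)}=x_k.$$

To compute $\delta$, write $\psi(z)=\mathbb E\operatorname{sign}(z+Z)$ with $Z$ standard normal, and put $\beta=\tau^2/(1+\tau^2)$. On the Gaussian component, $z$ given $X=z+Z$ has law $\mathcal N(\beta X,\beta)$. Hence
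$$\delta=0.01\,e^{-\beta\omega^2/2}J(\omega\tau\sqrt\beta),\qquad J(y)=\mathbb E\sin(y|Z|).$$
Integration by parts gives $J'=\sqrt{2/\pi}-yJ$, and $J(0)=0$. For $y\ge1$ it follows that
$$J(y)=\sqrt{\frac2\pi}\,e^{-y^2/2}\int_0^ye^{x^2/2}dx\ge\sqrt{\frac2\pi}\,\frac{1-e^{-y^2/2}}y\ge\frac cy.$$
Consequently
$$\delta^2\ge\frac{c\,e^{-\omega^2}}{t\omega^4}\ge\frac{c\,x_k^{1/t}}{t\log^2d}.$$
Lemma 8 completes the proof. ∎

## D Proof of Theorem 4

Put $A^4=t/(C_1\log(Ndt))$, with $C_1$ a large absolute constant. We may assume $A\ge1$. Let $U_a$ be the uniform law on $\{-a,a\}$, so that $U_0$ is the point mass at zero.

Fix a real even Schwartz function $G$ whose Fourier transform equals $1$ on $[-1,1]$. Let $G_A(x)=A^{-2}G(x/A^2)$ and $r=(U_A-U_0)*G_A$. Taylor's theorem gives $|r(x)|\le CA^{-4}(1+|x|/A^2)^{-4}$. Therefore
$$\int r=0,\qquad \int|r|\le C,\qquad \int|x|\,|r(x)|\,dx\le C.$$
Let $r_\pm$ be the positive and negative parts of $r$, and put $Z=1+\int r_+$. Define symmetric probability laws
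$$\pi_0'=\frac{U_0+r_+}Z,\qquad \pi_1'=\frac{U_A+r_-}Z,\qquad \pi_j=0.98\,U_0+0.01\,U_{100}+0.01\,\pi_j'.$$
Under prior $j$, the $z_{si}$ are independent with law $\pi_j$.

*The learning rates differ.* As for the first prior in Lemma 8, $D\in[1/2,100]$ with probability at least $0.95$ under either prior. Each of the following holds with probability at least $0.99$.

- Under either prior, $F\ge1/20$, by Chebyshev's inequality for the weighted frequency of the atoms $\pm100$.
- Under prior $1$, $F\ge cA$, by the same argument for the atoms $\pm A$.
- Under prior $0$, $F\le C$, by Markov's inequality and $\mathbb E|z|\le C$.

So the values of $F/D$ are separated by a factor $cA$.

*The observations are close.* The Fourier transform of $\pi_1-\pi_0$ is
$$0.01\,(\cos A\omega-1)\big(1-\hat G(A^2\omega)\big)/Z.$$
It vanishes for $|\omega|\le A^{-2}$ and is bounded by $2$. Its derivative is bounded by $CA$, since both laws have first absolute moment at most $CA$.

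Let $f$ be the difference between the two densities of a single $Y_{si}$. Cauchy–Schwarz and Plancherel's theorem give
$$\|f\|_1^2\le\pi\int(1+y^2)f(y)^2dy\le C\int_{|\omega|>A^{-2}}(A^2+t^2\omega^2)e^{-t\omega^2}d\omega\le C\sqrt t\,e^{-t/(2A^4)}.$$
For large $C_1$, the total variation distance of all the observations is at most $Nd\|f\|_1\le1/2$. Section C.1 now gives $\mathcal R\ge c\sqrt A$, which is the stated bound. This bound diverges when $t/\log(Nd)\to\infty$.

If $H$ is diagonal, then $D=1$, and (11) gives $\mathcal R\to1$ when $t/\log(Nd)\to0$. ∎

## E Proof of Theorem 5

Constants in this appendix may depend on $b$. For $|z|\le1$, the series
$$\psi(z)=\sqrt{\frac2\pi}\sum_{l\ge0}\frac{(-1)^lz^{2l+1}}{2^l\,l!\,(2l+1)}$$
alternates, with terms decreasing in absolute value. Every odd coefficient is nonzero.

*Upper bounds.* For band $k$, let $j$ be the smallest positive odd integer such that $\zeta^{2j}\le t^jx_k$ or $j\ge1/b$. Take the Taylor polynomial of $\psi$ of degree $j-2$, which is zero if $j=1$. Obtain $h_k$ by replacing each power $z^l$ with its unbiased estimator $t^{l/2}\mathrm{He}_l(Y/\sqrt t)$, where $\mathrm{He}_l$ is the monic Hermite polynomial.

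The bias is at most $\delta_k=\zeta^j$. By the choice of $j$, we have $\lambda_k\delta_k^2\le K_\zeta+1/d$.

If $j=1$, take $V_k=0$. Otherwise $|z|/\sqrt t\le1$ allows $V_k=Ct^{j-2}$. Minimality of $j$ gives $t^{j-2}x_k<\zeta^{2(j-2)}$, so $\lambda_kx_kV_k\le CK_\zeta$. Lemma 7 therefore applies with $W=C(K_\zeta+1/d)$.

For the numerator, use
$$\hat F=\sqrt{2/\pi}\,\Big\langle\sum_iw_i(Y_{si}^2-t)\Big\rangle.$$
Its bias is at most $C\zeta^2F$, and its variance is at most $Ct^2\rho/(Nd)$. Its relative error is thus at most $C\eta$ with probability at least $0.95$. The two conclusions of Lemma 7 now give parts 1 and 2.

*Lower bound.* We may assume $K_\zeta\ge1$. Since $K_\zeta\le d$, we may also assume that $d$ is large in terms of $b$. Let $(k,j)$ attain $K_\zeta$. Then $d\zeta^{2j}\ge1$, so $j\le1/(2b)$.

Let $z/\zeta$ be uniform on $[-1,-\frac12]\cup[\frac12,1]$. Then $\zeta^2/6\le q(z)\le\zeta^2$, so the requirements of Section C.2 hold. Let $P_j$ be the degree-$j$ orthogonal polynomial of this uniform law, scaled to have supremum norm one on its support. It is odd. Put
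$$\varphi(z)=\theta P_j(z/\zeta),\qquad \theta^2=\tfrac15\min\{1,\ t^jx_k/\zeta^{2j}\}.$$
By orthogonality, $\mathbb E[\varphi(z)z^l]=0$ for $l<j$. The Taylor series then gives $|\delta|\ge c\theta\zeta^j$ for large $d$.

Let $\ell_z(y)=e^{zy/t-z^2/(2t)}$ be the likelihood ratio of $\mathcal N(z,t)$ to $\mathcal N(0,t)$. By symmetry, $\mathbb E_z\ell_z(y)\ge e^{-1/2}$ for all $y$. With $z'$ an independent copy of $z$,
$$\chi=\mathbb E_{y\sim\mathcal N(0,t)}\frac{(\mathbb E_z[\varphi(z)\ell_z(y)])^2}{\mathbb E_z\ell_z(y)}\le e^{1/2}\,\mathbb E\big[\varphi(z)\varphi(z')e^{zz'/t}\big]=e^{1/2}\sum_{l\ge j}\frac{\mathbb E[\varphi(z)z^l]^2}{t^l\,l!}.$$
The last expression is at most $5\theta^2(\zeta^2/t)^j\le x_k$. Since $\lambda_k\delta^2\ge cK_\zeta$, Lemma 8 proves part 3. ∎

## F Proof of Corollary 6

The normalization $\operatorname{tr}H=d$ gives $\lambda_1=d^{\alpha'+o(1)}$, and
$$K=\lambda_1(Nd^2)^{-1/(2t)}\max_{k\le d}k^{1/(2t)-\alpha}.$$
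If $\alpha\ge1/(2t)$, the maximum is attained at $k=1$, and $K=d^{\alpha'(1-t_*/t)+o(1)}$. Otherwise $t<1/(2\alpha)<t_*$, the maximum is attained at $k=d$, and $K=d^{-(1+a)/(2t)+o(1)}$.

For $t<t_*$, $K$ is therefore polynomially small, and Theorem 2 gives $\mathcal R\to1$. For $t>t_*$, Theorems 2 and 3 give $\mathcal R=d^{o(1)}\sqrt K$. ∎
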